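\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathbf{D}^{1,2}}
\begin{document}

\title{Sharp tail comparisons from Malliavin calculus and Stein's equations, with dimension-free Student and Gaussian versions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eden and Viens showed that an inequality between the Malliavin--Stein variable of a centered random variable and the Stein kernel of a smooth reference law yields an inequality between their tails. We find the exact extremal tail probabilities under an upper bound on the kernel, and under a two-sided bound, for all centered reference laws with a positive density on an interval. For Student references we extend the upper and lower estimates to random vectors leaving an arbitrary open convex set. The error terms are dimension-free, and the leading constants are optimal when the references have finite variance. For the Gaussian reference and Stein matrices between $0$ and the identity, the best dimension-free constant is $2$ at every probability level up to $1/2$, whereas the best constant for scalar tails tends to $1$.
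\end{abstract}

\section{Introduction}

This article determines how much information about the tail of a random variable is contained in a bound on its Stein kernel, and studies the same question for random vectors. We first recall what is known, and then describe the results and the ideas behind their proofs.

\subsection{Stein kernels and the estimates of Eden and Viens}

For a centered $X\in\D$ on Wiener space, Nourdin and Peccati \cite{NP} introduced $G:=\langle DX,-DL^{-1}X\rangle$, which satisfies $\E[Xf(X)]=\E[Gf'(X)]$. The function $g(x)=\E[G\,|\,X=x]$ is the Stein kernel of $X$. Nourdin and Viens \cite{NV} expressed the density of $X$ in terms of $g$. Viens \cite{V} compared $\Pb[X>z]$ with the normal tail when $G\le1$ or $G\ge1$.

Eden and Viens \cite{EV} replaced the normal law by that of a variable $Z$ with a twice differentiable density on $(a,b)$, kernel $g_*$ and tail $\Phi_*$. Put $Q(x)=x^2-xg_*'(x)+g_*(x)$. They assume that $X$ has a density, that $g_*''<2$, and some conditions at the endpoints. Their Theorem 12 states that $G\ge g_*(X)$ implies
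\begin{equation}\label{EVlow}
\Pb[X>z]\ge\Phi_*(z)-\frac1{Q(z)}\int_z^b(2x-z)\Pb[X>x]\,dx,\qquad 0<z<b .
\end{equation}
Their Theorem 13 states that $G\le g_*(X)$ and $\limsup_{z\to b}g_*/Q<c<1$ imply $\Pb[X>z]\le\Phi_*(z)/(1-c)$ for $z$ near $b$. In the Pearson case $g_*(x)=\alpha x^2+\beta x+\gamma$, $b=\infty$, their asymptotic upper and lower constants are
\begin{equation}\label{EVconst}
\frac{1-\alpha}{1-2\alpha}\qquad\text{and}\qquad
\frac{(1-\alpha)(1-2\bar\alpha)}{(1-\alpha)(1-2\bar\alpha)+2\bar\alpha}.
\end{equation}
The first requires $\alpha<1/2$. The second applies when $G$ also has a quadratic upper bound with leading coefficient $\bar\alpha<1/2$.

The other close precedent is the tail formula of \cite[Theorem 4.3]{V}. Saumard \cite{Sa} freed it from Wiener space, and proved Mills-type inequalities following Bobkov, G\"otze and Houdr\'e \cite{BGH}. When $g\le g_*$, the formula gives
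\[
\Pb[X>z]\le\frac{\E|X|}{2z}\exp\Big(-\int_0^z\frac{y\,dy}{g_*(y)}\Big).
\]
This has the right order in the Pearson case, but it involves $\E|X|$ and does not identify the extremal value. For vectors, bounds on Stein kernels are known to give concentration inequalities \cite{LNP} and comparisons of expectations \cite{NPV}. We know of no vector version of the non-Gaussian tail comparisons of \cite{EV}.

\subsection{Summary of the results}

In the scalar results, $Z$ is any centered variable whose density is positive on an interval $(a,b)$ and zero elsewhere. The variable $X$ is any centered variable with a Stein kernel $g$, and it may have atoms. Write
\[
m_*(z)=\E[Z\,|\,Z>z],\qquad \ell_*(z)=-\E[Z\,|\,Z\le z].
\]
Bars denote the same objects for a second reference variable $\bar Z$.

\begin{itemize}
\item (Theorems \ref{thm:up} and \ref{thm:exact}) For every $z\in(0,b)$,
\[
\sup_{g\le g_*}\Pb[X>z]=\frac{\E[Z\one_{Z>z}]}{\E[\max(Z,z)]}.
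\]
If $g_*\le\bar g_*$, then for every $z\in(a,b)$,
\[
\min_{g_*\le g\le\bar g_*}\Pb[X>z]=\frac{\ell_*(z)}{\ell_*(z)+\bar m_*(z)},\quad
\max_{g_*\le g\le\bar g_*}\Pb[X>z]=\frac{\bar\ell_*(z)}{\bar\ell_*(z)+m_*(z)}.
\]

\item (Theorem \ref{thm:low} and Corollary \ref{cor:P}) Inequality \eqref{EVlow} is strengthened to one which is an equality for $X=Z$. For Pearson references with $b=\infty$, the optimal replacements for \eqref{EVconst}, uniformly in $X$, are $1+\alpha$ and $(1+\alpha)/(1+\bar\alpha)$. The restrictions $\alpha,\bar\alpha<1/2$ disappear.

\item (Theorem \ref{thm:fixed}) Let $b=\infty$. The condition $m_*(z)=O(z)$ is necessary and sufficient for $g\le g_*$ to imply $\Pb[X>z]=O(\Phi_*(z))$. When it holds, the ratio of the tails converges for each such $X$, and the limit is less than $1$ unless $X$ has the law of $Z$.
\end{itemize}

In the vector results, $X$ is square-integrable with values in $\R^d$, and $G$ is a Stein matrix for $X$ (Section \ref{sec:mall}). The set $K$ is open and convex, for instance a ball of any norm. The order $\preceq$ is that of symmetric matrices.

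\begin{itemize}
\item (Theorem \ref{thm:student}) Let $\alpha>0$, let $Z$ be the Student vector with kernel $I+\alpha xx^T$, and let $p=\Pb[Z\notin K]$. If $G\preceq I+\alpha XX^T$, then
\[
\Pb[X\notin K]\le\big(1+\alpha+Cp^{\alpha/(1+2\alpha)}\big)\,p .
\]
If $I+\alpha XX^T\preceq G\preceq\bar\gamma I+\bar\alpha XX^T$, with $\bar\alpha\ge\alpha$ and $\bar\gamma\ge1$, then
\[
\Pb[X\notin K]\ge\Big(\frac{1+\alpha}{1+\bar\alpha}-Cp^{\alpha/(1+2\alpha)}\Big)\,p .
\]
Here $C$ does not depend on $d$, $K$ or $X$. The leading constants are optimal for $\alpha<1$ and for $\bar\alpha<1$ respectively.

\item (Theorem \ref{thm:gauss}) Let $0<p\le1/2$. Over all dimensions, all $K$ whose complement has standard Gaussian measure $p$, and all $X$ with a Stein matrix $0\preceq G\preceq I$, the supremum of $\Pb[X\notin K]$ is $2p$.
\end{itemize}

Thus the scalar asymptotic constant $1+\alpha$ survives in high dimension for every $\alpha>0$, but not for $\alpha=0$.

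The scalar proofs solve Stein's equation separately on each side of $z$. Each solution controls one conditional mean of $X$, and the two means determine $\Pb[X>z]$. For Student vectors we smooth the gauge of $K$ and show that a normalized truncated mean is almost monotone in the level. A convex comparison at a much lower level can then be carried to the boundary of $K$ with no loss in the leading constant. The Gaussian examples simulate a stopped random walk with convex functions of Ornstein--Uhlenbeck processes which evolve on widely separated time scales.

Section 2 treats Stein's equation and Section 3 the general scalar theorems. Section 4 covers Pearson references, including the two vector theorems. Three lemmas are proved in the Appendix.

\section{The Stein equation}

\subsection{Background and notation}

Let $X$ be integrable and centered, with law $\mu$. Set
\[
S(z)=\Pb[X>z],\qquad \varphi(z)=\E[X\one_{X>z}]=-\E[X\one_{X\le z}]\ge0 .
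\]
A Borel function $g\ge0$ is a \emph{Stein kernel} of $X$ if
\begin{equation}\label{kernel}
g(x)\,\mu(dx)=\varphi(x)\,dx .
\end{equation}
If $f\in C^1$ and $f'$ has compact support, Fubini's theorem gives $\E[Xf(X)]=\int f'\varphi$. So \eqref{kernel} is equivalent to $\E[Xf(X)]=\E[g(X)f'(X)]$ for all such $f$; see \cite{St,NV}. Inequalities involving $g$ are understood $\mu$-almost everywhere.

A \emph{reference variable} is an integrable centered $Z$ with a density $\rho_*$ which is positive on $(a,b)$ and zero elsewhere, where $-\infty\le a<0<b\le\infty$. Its tail is $\Phi_*$. The function $\varphi_*(z)=\E[Z\one_{Z>z}]$ is positive on $(a,b)$. The kernel of $Z$ is $g_*=\varphi_*/\rho_*$ on $(a,b)$, extended by zero. On $(a,b)$ we have
\[
m_*=\varphi_*/\Phi_*>0,\qquad \ell_*=\varphi_*/(1-\Phi_*)>0 .
\]

For $z>0$, multiply $z^{-1}=X^{-1}+\int_z^Xy^{-2}dy$ by $X\one_{X>z}$ and take expectations. This gives the following form of the tail formula of \cite{V}:
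\begin{equation}\label{tail}
\frac{\varphi(z)}z=S(z)+\int_z^\infty\frac{\varphi(y)}{y^2}\,dy
=S(z)+\E\Big[\one_{X>z}\frac{g(X)}{X^2}\Big].
\end{equation}
The first equality holds for every integrable variable, centered or not.

\subsection{One-sided solutions of Stein's equation}

\begin{lemma}\label{lem:key}
There are strictly positive functions $k_+$ on $(a,\infty)$ and $k_-$ on $(-\infty,b)$, depending only on $Z$, with the following property. Let $X$ have kernel $g$, let $z\in(a,b)$, and let $A$ be $\{X>z\}$ or $\{X\ge z\}$. Then
\begin{align}
\frac{\E[X\one_A]}{m_*(z)}-\Pb[A]&=\E\big[\one_A\,(g-g_*)(X)\,k_+(X)\big],\label{right}\\
\frac{\E[X\one_A]}{\ell_*(z)}-\Pb[A^c]&=\E\big[\one_{A^c}\,(g-g_*)(X)\,k_-(X)\big].\label{left}
\end{align}
\end{lemma}

\begin{proof}
On $(a,b)$ put $f=1/m_*=\Phi_*/\varphi_*$ and $k_+(x)=(1-xf(x))/g_*(x)$. Since $m_*(x)>\max(x,0)$, we have $k_+>0$. If $b<\infty$, put $f(x)=1/x$ and $k_+(x)=1/x^2$ for $x\ge b$; then $f$ is continuous at $b$.

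From $\Phi_*'=-\rho_*$ and $\varphi_*'=-x\rho_*$ a.e., we obtain $f(z)-f(x)=\int_z^xk_+$ for $x\ge z$. Moreover
\begin{equation}\label{steineq}
xf(x)+g_*(x)k_+(x)=1\qquad\text{for all }x>a,
\end{equation}
which is the Stein equation $g_*f'-xf=-1$. As $f$ is monotone and bounded on $[z,\infty)$, Fubini's theorem and \eqref{kernel} give
\[
\E\big[\one_AX(f(z)-f(X))\big]=\int_z^\infty k_+(y)\varphi(y)\,dy=\E\big[\one_A\,g(X)k_+(X)\big].
\]
Substituting \eqref{steineq} for $Xf(X)$ yields \eqref{right}. To get \eqref{left}, apply \eqref{right} to $-X$, $-Z$ and $-z$. Here $-X$ has kernel $g(-\,\cdot)$, and $\E[-X\one_{A^c}]=\E[X\one_A]$.
\end{proof}

\section{Main results}

\subsection{Tools from Malliavin calculus}\label{sec:mall}

Let $W$ be a Brownian motion on $[0,1]$. Let $D$ be the Malliavin derivative, with domain $\D$, and let $L^{-1}$ be the pseudo-inverse of the Ornstein--Uhlenbeck generator; see \cite{Nu}. We use the chain rule and the formula
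\[
\E[XY]=\E\langle DY,-DL^{-1}X\rangle,\qquad X,Y\in\D,\quad\E X=0,
\]
from \cite{NP}. Together they show that $g(x)=\E[G\,|\,X=x]$ is a Stein kernel of any centered $X\in\D$. An almost sure inequality between $G$ and $g_*(X)$ therefore implies the same inequality between $g$ and $g_*$.

To prove optimality under almost sure hypotheses, we need examples with $G=g(X)$. This measurability property is discussed in \cite{KT}, and the quantile transform provides it. Let $\rho$ be a centered density, positive exactly on an interval, with distribution function $F$. Let $\mathcal N$ be the standard normal distribution function, and put $\mathcal I=\mathcal N'\circ\mathcal N^{-1}$. The map $T=F^{-1}\circ\mathcal N$ is strictly increasing and locally absolutely continuous, with $T'=\mathcal N'/\rho(T)$. Hence
\[
\E[T'(W_1)^2]=\mathcal J(\rho):=\int_{\{\rho>0\}}\frac{\mathcal I(F(x))^2}{\rho(x)}\,dx .
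\]
If $\mathcal J(\rho)<\infty$, then $X=T(W_1)$ belongs to $\D$ and has density $\rho$. Its $G$ is a function of $W_1=T^{-1}(X)$, so $G=g(X)$ a.s.

Now let $X$ be a square-integrable vector in $\R^d$. An integrable random symmetric matrix $G$ is a \emph{Stein matrix} for $X$ if
\begin{equation}\label{matrix}
\E[X\cdot\nabla u(X)]=\E\,\mathrm{tr}\big(G\,\nabla^2u(X)\big)
\end{equation}
for every $u\in C^2$ with bounded first and second derivatives. In that case $\E[G\,|\,X]$ is also a Stein matrix. If the $X_i$ are centered and in $\D$, the symmetric part of $(\langle DX_i,-DL^{-1}X_j\rangle)_{i,j}$ is a Stein matrix. For $d\ge2$ there may be others, and our theorems apply to any of them.

\subsection{General tail results}

In the rest of this section, $Z$ is a reference variable and $X$ is a centered variable with Stein kernel $g$.

\begin{theorem}\label{thm:low}
Let $z\in(a,b)$ and suppose $g\ge g_*$ on $(-\infty,z]$. Then
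\begin{equation}\label{low}
\Pb[X>z]\ge\Phi_*(z)-\frac1{z+\ell_*(z)}\int_z^\infty\big(\Pb[X>x]-\Phi_*(x)\big)\,dx .
\end{equation}
Equality holds if $g=g_*$ on $(-\infty,z]$. If $z>0$ and also $g(x)\le cx^2$ for $x>z$, then
\[
\Pb[X>z]\ge\frac{\ell_*(z)}{\ell_*(z)+(1+c)z}.
\]
\end{theorem}

\begin{proof}
By \eqref{left},
\begin{equation}\label{low2}
\varphi(z)\ge\ell_*(z)(1-S(z)),
\end{equation}
with equality if $g=g_*$ on $(-\infty,z]$. Since $\varphi(z)=zS(z)+\int_z^\infty S$, this reads
\[
(z+\ell_*(z))S(z)+\int_z^\infty S\ge\ell_*(z).
\]
Subtract the corresponding equality for $Z$, and divide by $z+\ell_*(z)=\E[z-Z\,|\,Z\le z]>0$. This proves \eqref{low}. Under the extra hypothesis, \eqref{tail} gives $\varphi(z)\le(1+c)zS(z)$, and the last claim follows from \eqref{low2}.
\end{proof}

\begin{theorem}\label{thm:up}
Let $z\in(0,b)$ and suppose $g\le g_*$ on $(-\infty,z)$. Then
\begin{equation}\label{up}
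\Pb[X\ge z]\le\frac{\ell_*(z)}{\ell_*(z)+z}=\frac{\E[Z\one_{Z>z}]}{\E[\max(Z,z)]}<\frac{m_*(z)}z\,\Phi_*(z).
\end{equation}
\end{theorem}

\begin{proof}
With $A=\{X\ge z\}$, identity \eqref{left} gives
\[
z\Pb[A]\le\E[X\one_A]\le\ell_*(z)(1-\Pb[A]).
\]
The rest follows from $\E[\max(Z,z)]=z(1-\Phi_*(z))+\varphi_*(z)>z$.
\end{proof}

\begin{remark}\rm
These theorems contain the two main theorems of \cite{EV}. Under the hypotheses made there, \cite[Lemma 7]{EV} gives $\Phi_*(z)\ge(z-g_*'(z))\varphi_*(z)/Q(z)$. This says that $z/m_*(z)\ge1-g_*(z)/Q(z)$, so \eqref{up} implies their upper bound.

Inequality \eqref{EVlow} is deduced in \cite{EV} from
\[
S(z)-\Phi_*(z)\ge(1-\Phi_*(z))\,\E\big[\one_{X>z}X(f(X)-f(z))\big],
\]
with $f$ as in the proof of Lemma \ref{lem:key}. Since $xf(x)\le1$, the right side is at most $(1-\Phi_*(z))S(z)-\Phi_*(z)\varphi(z)/\ell_*(z)$. So this inequality follows from \eqref{low2}.
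\end{remark}

\begin{theorem}\label{thm:exact}~
\begin{enumerate}
\item For $z\in(0,b)$, the supremum of $\Pb[X>z]$ over all $X$ with $g\le g_*$ is $\ell_*(z)/(\ell_*(z)+z)$. It is approached by laws with densities.
\item Let $\bar Z$ be a reference variable with $g_*\le\bar g_*$, and let $z\in(a,b)$. If $g_*\le g\le\bar g_*$, then
\begin{equation}\label{two}
\frac{\ell_*(z)}{\ell_*(z)+\bar m_*(z)}\le\Pb[X>z]\le\frac{\bar\ell_*(z)}{\bar\ell_*(z)+m_*(z)} .
\end{equation}
Both bounds are attained by laws with densities.
\item Suppose $\mathcal J(\rho_*)<\infty$, and for point 2 also $\mathcal J(\bar\rho_*)<\infty$. Then these examples can be taken in $\D$ with $G=g(X)$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
In point 2 we have $(a,b)\subset(\bar a,\bar b)$. Lemma \ref{lem:key}, applied at $z$ to both references, gives
\begin{equation}\label{chains}
\ell_*(1-S)\le\varphi\le\bar m_*S,\qquad m_*S\le\varphi\le\bar\ell_*(1-S).
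\end{equation}
This proves \eqref{two}.

The examples are obtained by gluing. Let $\rho_1,\rho_2$ be reference densities whose intervals $(a_1,b_1)$ and $(a_2,b_2)$ contain $z$. Let $b'\in(z,b_2]$ satisfy $\int_z^{b'}y\rho_2(y)dy>0$. Since $\int_{a_1}^zy\rho_1(y)dy<0$, there are $c_1,c_2>0$ such that
\[
\rho=c_1\rho_1\one_{(a_1,z]}+c_2\rho_2\one_{(z,b')}
\]
is a centered probability density. For this density, $\varphi=c_1\varphi_1$ on $(a_1,z]$, and $\varphi(x)=c_2\int_x^{b'}y\rho_2(y)dy$ on $(z,b')$. Its kernel therefore equals $g_1$ to the left of $z$. To the right of $z$ it is at most $g_2$, with equality if $b'=b_2$.

With $b'=b_2$, the choices $(\rho_1,\rho_2)=(\rho_*,\bar\rho_*)$ and $(\bar\rho_*,\rho_*)$ turn the first and second chain of \eqref{chains}, respectively, into equalities. For point 1 take $\rho_1=\rho_2=\rho_*$ and $b'=z+\varepsilon<b$. Then $g\le g_*$ and
\[
\ell_*(z)(1-S(z))=\varphi(z)\le(z+\varepsilon)S(z).
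\]
Let $\varepsilon\to0$ and compare with Theorem \ref{thm:up}.

For point 3, note that $\mathcal I$ is concave, symmetric about $1/2$, and vanishes at $0$. Hence $u\le cv$ and $v\le v_0<1$ imply $\mathcal I(u)\le C(c,v_0)\mathcal I(v)$. We have $F=c_1F_1$ to the left of $z$, and $1-F\le c_2(1-F_2)$ to the right. It follows that $\mathcal J(\rho)\le C(\mathcal J(\rho_1)+\mathcal J(\rho_2))<\infty$, and Section \ref{sec:mall} applies.
\end{proof}

\subsection{Asymptotic results}

The extremal laws above depend on $z$. For a fixed $X$ one can say more.

\begin{theorem}\label{thm:fixed}
Let $b=\infty$ and $\kappa=\limsup_{z\to\infty}m_*(z)/z$. In points 1 and 2, suppose that $\kappa<\infty$ and that $X$ does not have the law of $Z$.
\begin{enumerate}
\item If $g\le g_*$, then $\Pb[X>z]/\Phi_*(z)$ converges to a limit in $[0,1)$.
\item If $g\ge g_*$ and $\E[X\,|\,X>z]=O(z)$, the ratio converges to a limit in $(1,\infty]$.
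\item If $\kappa=\infty$, there is a law with a density and with $g\le g_*$ for which the ratio is unbounded as $z\to\infty$.
\end{enumerate}
\end{theorem}

By \eqref{tail}, the growth condition in point 2 holds if $g(x)=O(x^2)$ as $x\to\infty$. It also holds if $X$ has a density $\rho$ with $S(z)\le z\rho(z)/c$ for some $c>1$ and all large $z$, because $z^cS(z)$ is then eventually nonincreasing. The hypothesis of \cite[Corollary 21]{EV} is the case $c>2$.

\medskip
\begin{proof}
Put $\psi=\varphi/\varphi_*$. Identity \eqref{left} reads
\[
(1-\Phi_*(z))\psi(z)=\Pb[X\le z]+\E[\one_{X\le z}(g-g_*)(X)k_-(X)].
\]
In points 1 and 2, monotone convergence gives
\[
\psi(z)\to\lambda:=1+\E[(g-g_*)(X)k_-(X)].
\]
If $\lambda=1$, then $g=g_*$ $\mu$-a.e., and \eqref{two} with $\bar Z=Z$ shows that the two laws agree. So $\lambda<1$ in point 1 and $\lambda>1$ in point 2.

Suppose $\lambda<\infty$. Apply \eqref{tail} to $X$ and to $Z$. As $\varphi_*$ decreases on $(0,\infty)$ and $\kappa<\infty$,
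\[
|S(z)-\lambda\Phi_*(z)|\le2\sup_{y\ge z}|\psi(y)-\lambda|\,\frac{\varphi_*(z)}z=o(\Phi_*(z)).
\]
If $\lambda=\infty$, then $S(z)/\Phi_*(z)=\psi(z)m_*(z)/\E[X\,|\,X>z]\to\infty$, since $m_*(z)>z$.

For point 3, note that $\E[\max(Z,z)]\sim z$. Theorem \ref{thm:exact} then gives $z_n\to\infty$ and variables $X_n$ with densities $\rho_n$ such that $\varphi_n\le g_*\rho_n$ and $\Pb[X_n>z_n]\ge4^n\Phi_*(z_n)$. By \eqref{left}, $\E|X_n|=2\varphi_n(0)\le2\ell_*(0)$. So $\rho=\sum_{n\ge1}2^{-n}\rho_n$ is a centered density with $\varphi\le g_*\rho$, and $S(z_n)\ge2^n\Phi_*(z_n)$.
\end{proof}

\section{Pearson distributions}

\subsection{Comparisons to Pearson tails}

\begin{corollary}\label{cor:P}
Let $Z$ be a reference variable with $b=\infty$ and $g_*(x)=\alpha x^2+\beta x+\gamma$ on $(a,\infty)$. Let $X$ be centered with kernel $g$.
\begin{enumerate}
\item If $g\le g_*$, then for all $z>0$,
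\[
\Pb[X\ge z]\le\Big(1+\alpha+\frac{\beta_+}z+\frac\gamma{z^2}\Big)\Phi_*(z).
\]
\item Let $\bar g_*\ge g_*$ be a second Pearson kernel, with leading coefficient $\bar\alpha$. Then, uniformly over $g_*\le g\le\bar g_*$,
\[
\Pb[X>z]\ge\Big(\frac{1+\alpha}{1+\bar\alpha}-o(1)\Big)\Phi_*(z)\qquad(z\to\infty).
\]
\end{enumerate}
Neither leading constant can be improved in a bound which is uniform in $X$. If $\alpha<1$ in point 1, or $\bar\alpha<1$ in point 2, this remains true within $\D$ under almost sure bounds on $G$.
\end{corollary}

\begin{proof}
By \eqref{tail},
\[
m_*(z)/z=1+\E[g_*(Z)/Z^2\,|\,Z>z]\to1+\alpha,
\]
and likewise $\bar m_*(z)/z\to1+\bar\alpha$. Also $\gamma=g_*(0)>0$, and $\ell_*(z)\sim m_*(z)\Phi_*(z)\to0$. The bounds and their optimality now follow from Theorems \ref{thm:up} and \ref{thm:exact}.

It remains to check that $\alpha<1$ implies $\mathcal J(\rho_*)<\infty$. Put $V=\min(\Phi_*,1-\Phi_*)$. For $x\ne0$ we have $V(x)\le\varphi_*(x)/|x|=g_*(x)\rho_*(x)/|x|$. Since $\rho_*$ is continuous and positive near $0$, we get $V(x)\le C(1+|x|)\rho_*(x)$ on $(a,b)$. The bound $\mathcal I(u)^2\le Cu^2\log(1/u)$ for $u\le1/2$ then gives
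\[
\mathcal J(\rho_*)\le C\,\E\big[(1+|Z|)^2\log(1/V(Z))\big].
\]
The variable $V(Z)$ is uniform on $(0,1/2)$. From $\varphi_*'/\varphi_*=-x/g_*$ and $\alpha<1$, we see that $Z$ has a moment of order greater than $2$. H\"older's inequality completes the proof.
\end{proof}

\subsection{Comparisons to Student vectors}

Fix $\alpha>0$ and put $\nu=1+1/\alpha$. Let $N$ be standard Gaussian in $\R^d$, let $R=(\alpha\chi^2_\nu)^{-1/2}$ be independent of $N$, and put $Z=RN$. This Student vector has the kernel $g_*(x)=I+\alpha xx^T$; see \cite{MRS}.

\begin{theorem}\label{thm:student}
Let $X$ be a square-integrable vector in $\R^d$ with Stein matrix $G$. Let $K\subset\R^d$ be open and convex, and put $p=\Pb[Z\notin K]$.
\begin{enumerate}
\item If $G\preceq I+\alpha XX^T$ a.s., then, with $C$ depending only on $\alpha$,
\[
\Pb[X\notin K]\le\big(1+\alpha+Cp^{1/(\nu+1)}\big)\,p .
\]
\item Let $\bar\alpha\ge\alpha$ and $\bar\gamma\ge1$. If $I+\alpha XX^T\preceq G\preceq\bar\gamma I+\bar\alpha XX^T$ a.s., then, with $C$ depending only on $\alpha,\bar\alpha,\bar\gamma$,
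\[
\Pb[X\notin K]\ge\Big(\frac{1+\alpha}{1+\bar\alpha}-Cp^{1/(\nu+1)}\Big)\,p .
\]
\end{enumerate}
The leading constants are optimal when $\alpha<1$ and $\bar\alpha<1$ respectively, already for $d=1$ and $X\in\D$.
\end{theorem}

Point 1 does not assume $G\succeq0$, so no positivity has to be checked for the Malliavin matrix of Section \ref{sec:mall}. The proof uses two lemmas, both proved in the Appendix. The first rests on the classical comparison principle for diffusions which preserve convexity; compare \cite{Ha}.

\begin{lemma}\label{lem:cx}
If $G\preceq g_*(X)$ a.s., then $\E u(X)\le\E u(Z)$ for every convex Lipschitz $u$. If $G\succeq g_*(X)$ a.s., the inequality is reversed.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $q:\R^d\to[0,\infty)$ be convex and positively homogeneous, with $\E q(N)=1$. Then $q$ is $\sqrt{2\pi}$-Lipschitz. Moreover, there is a convex $w\in C^2(\R^d)$ such that, with a universal constant $C_0$,
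\[
q\le w\le q+2,\qquad w-2\le x\cdot\nabla w\le w,\qquad
|\nabla w|+\Delta w+x^T(\nabla^2w)x\le C_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:student}]
Optimality is Corollary \ref{cor:P} with $K=(-\infty,z)$. In point 1 set $\bar\alpha=\alpha$ and $\bar\gamma=1$, so that $G\preceq\bar\gamma I+\bar\alpha XX^T$ in both points. The positive constants $c,C,p_0,y_0$ below depend only on $\alpha,\bar\alpha,\bar\gamma$.

\emph{Step 1: the reference tail.} If $p=0$ then $K=\R^d$. If $p\ge p_0$, both claims hold once $C$ is large enough. So let $0<p<p_0<1/2$. Then $0\in K$, since otherwise $K$ lies in a half-space of probability $1/2$. Normalizing the gauge of $K$, we write $K=\{q<z\}$ with $q$ as in Lemma \ref{lem:smooth}.

Using $1-s/2\le e^{-s/2}\le1$ in the $\chi^2_\nu$ density gives
\[
cr^{-\nu}(1-Cr^{-2})\le\Pb[R\ge r]\le cr^{-\nu},\qquad r>0,
\]
with the same $c$ on both sides. Put $A=c\,\E q(N)^\nu$. Jensen's inequality gives $A\ge c$. Gaussian concentration for the Lipschitz function $q$ gives $\E q(N)^{\nu+2}\le C$, and so $A\le C$. Conditioning on $N$, we get
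\begin{equation}\label{reftail}
Ay^{-\nu}(1-Cy^{-2})\le\Pb[q(Z)\ge y]\le Ay^{-\nu},\qquad y>0 .
\end{equation}
By the lower bound, taking $p_0$ small forces $z$ to exceed any prescribed constant. Hence $|Az^{-\nu}/p-1|\le Cz^{-2}$ and $z^{-\nu}\le Cp$.

\emph{Step 2: almost monotonicity.} Let $Y=w(X)$, with $w$ from Lemma \ref{lem:smooth}. In this proof $\mu$ is the law of $Y$, and
\[
\varphi(y)=\E[Y\one_{Y>y}],\qquad\psi(y)=y^{\nu-1}\varphi(y).
\]
Let $k\ge0$ be continuous with compact support in $(2,\infty)$. Put $f(y)=\int_0^yk$ and $u(x)=\int_0^{w(x)}f$. Then
\[
\nabla u=f(w)\nabla w,\qquad\nabla^2u=k(w)\nabla w\nabla w^T+f(w)\nabla^2w\succeq0,
\]
and both are bounded. By \eqref{matrix}, Lemma \ref{lem:smooth} and the upper bound on $G$,
\[
\E[(Y-C)f(Y)]\le\E[(\bar\alpha Y^2+C)k(Y)].
\]
The left side equals $\int k(y)\E[(Y-C)\one_{Y>y}]dy$, which is at least $\int k(y)(1-C/y)\varphi(y)dy$. Since $k$ is arbitrary, we obtain an inequality between measures:
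\begin{equation}\label{U}
\varphi(y)\,dy\le\bar\alpha y^2(1+C/y)\,\mu(dy)\qquad\text{on }(y_0,\infty).
\end{equation}
In point 2 we also have $G\succeq\alpha XX^T$. The same test function gives $\E[Yf(Y)]\ge\alpha\E[(Y-2)^2k(Y)]$, that is,
\begin{equation}\label{Lo}
\varphi(y)\,dy\ge\alpha(y-2)^2\,\mu(dy)\qquad\text{on }(y_0,\infty).
\end{equation}

As Stieltjes measures, $d\psi=\alpha^{-1}y^{\nu-2}\varphi\,dy-y^\nu\mu(dy)$. In point 1, \eqref{U} gives $d\psi\le Cy^{-2}\psi\,dy$, so $e^{C/y}\psi(y)$ is nonincreasing. In point 2, \eqref{Lo} gives $d\psi\ge-Cy^{-2}\psi\,dy$, so $e^{-C/y}\psi(y)$ is nondecreasing. Thus, for $y_0<y\le r\le t$,
\begin{equation}\label{mono}
\psi(r)\ge e^{-C/y}\psi(t)\ \text{ in point 1},\qquad
\psi(r)\le e^{C/y}\psi(t)\ \text{ in point 2}.
\end{equation}

\emph{Step 3: comparison at a lower level.} Let $t$ be large and put $y=t^{\nu/(\nu+1)}$, so that $(y/t)^\nu=1/y$. By the first equality in \eqref{tail},
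\begin{equation}\label{avg}
\frac{\E(Y-y)_+}y=\int_y^\infty\psi(r)\,r^{-\nu-1}\,dr .
\end{equation}
The function $(w-y)_+$ is convex and Lipschitz. In point 1, Lemma \ref{lem:cx} and \eqref{reftail} give
\[
\E(Y-y)_+\le\E(q(Z)+2-y)_+\le\alpha Ay^{1-\nu}(1+C/y).
\]
Restricting the integral in \eqref{avg} to $[y,t]$ and using \eqref{mono}, we see that it is at least $e^{-C/y}\psi(t)y^{-\nu}(1-1/y)/\nu$. Since $\alpha\nu=1+\alpha$,
\begin{equation}\label{psiup}
\psi(t)\le(1+\alpha)A(1+C/y).
\end{equation}
In point 2, the same two results give
\[
\E(Y-y)_+\ge\E(q(Z)-y)_+\ge\alpha Ay^{1-\nu}(1-C/y).
\]
The part of the integral in \eqref{avg} over $(t,\infty)$ is at most $\varphi(t)/t=\psi(t)t^{-\nu}$. By \eqref{mono}, the whole integral is at most $\psi(t)y^{-\nu}(e^{C/y}/\nu+1/y)$. Hence
\begin{equation}\label{psilow}
\psi(t)\ge(1+\alpha)A(1-C/y).
\end{equation}

\emph{Step 4: conclusion.} In point 1 take $t=z-1$. As $Y\ge q(X)$,
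\[
\Pb[X\notin K]\le\Pb[Y>t]\le\varphi(t)/t=\psi(t)t^{-\nu}.
\]
In point 2 take $t=z+2$. As $Y\le q(X)+2$, relations \eqref{tail} and \eqref{U} give
\[
\psi(t)t^{-\nu}=\Pb[Y>t]+\int_t^\infty\frac{\varphi(r)}{r^2}\,dr\le(1+\bar\alpha+C/t)\,\Pb[X\notin K].
\]
In both cases Step 1 shows that $|At^{-\nu}/p-1|\le C/y$ and $1/y\le Cp^{1/(\nu+1)}$. The two claims now follow from \eqref{psiup} and \eqref{psilow}.
\end{proof}

\subsection{Comparisons to Gaussian vectors}

For a scalar $X$ with $G\le1$, Viens \cite{V} proved $\Pb[X>z]\le(1+z^{-2})\Pb[N>z]$. Together with Theorem \ref{thm:student}, this suggests a dimension-free constant tending to $1$ as $p\to0$. The next theorem shows that there is no such constant.

\begin{theorem}\label{thm:gauss}
Let $X$ be a vector in $\R^d$ with a Stein matrix satisfying $0\preceq G\preceq I$ a.s. Then $\Pb[X\notin K]\le2\,\Pb[N\notin K]$ for every open convex $K$. For each $p\in(0,1/2]$, the supremum of $\Pb[X\notin K]$ over all such $d$, $X$ and $K$ with $\Pb[N\notin K]=p$ equals $2p$.
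\end{theorem}

The upper bound combines two known tools: the superposition principle, and the completion of a martingale to a pair of Brownian motions. The new point is optimality at every $p$. The examples use Stein matrices of stationary It\^o processes, and we do not claim that these are Malliavin matrices. They are built from the next lemma, in which a convex statistic is switched off by removing a single direction of noise.

\begin{lemma}\label{lem:block}
Let $(\theta_s)_{s\in\R}$ be a measurable $\{0,1\}$-valued process which is continuous in probability, and let $\delta>0$. There exist $n$ and a smooth convex $v:\R^n\to\R$, with positive partial derivatives, such that the following holds. Let $B$ be a two-sided Brownian motion in $\R^n$, independent of $\theta$, and put
\[
N_t=\sqrt2\int_{-\infty}^te^{s-t}dB_s,\qquad
X_t=\sqrt2\int_{-\infty}^te^{s-t}(I-\theta_s\Pi_s)\,dB_s,
\]
where $\Pi_s$ is the orthogonal projection onto the line spanned by $\nabla v(N_s)$. Then $v(N_0)$ is within $\delta$ of the standard normal law in Kolmogorov distance, and
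\[
\E\big((1-\theta_0)v(N_0)-v(X_0)\big)_+\le\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
\emph{Upper bound.} Choose a version of $g(x)=\E[G\,|\,X=x]$ with $0\preceq g\preceq I$ everywhere. Let $\mu_t$ be the law of $\sqrt t\,X$, and put $a_t(x)=g(x/\sqrt t)$ for $t>0$. By \eqref{matrix},
\[
\frac d{dt}\int u\,d\mu_t=\frac12\int\mathrm{tr}(a_t\nabla^2u)\,d\mu_t,\qquad u\in C_c^\infty(\R^d).
\]
Figalli's superposition principle \cite[Theorem 2.6]{Fi} applies to such an equation when the coefficients are bounded, Borel and nonnegative definite. It states that a weakly continuous probability solution is the flow of marginals of a solution to the martingale problem. So there is a continuous martingale $\xi$ with $\xi_0=0$ and $d\langle\xi\rangle_t=a_t(\xi_t)dt$, such that $\xi_1$ has the law of $X$.

Let $\xi'_t=\int_0^t(I-a_s(\xi_s))^{1/2}dB'_s$, where $B'$ is an independent Brownian motion. By L\'evy's theorem, $\xi+\xi'$ and $\xi-\xi'$ are Brownian motions. If $\xi_1\notin K$, convexity forces one of $\xi_1\pm\xi_1'$ to lie outside $K$. This gives the bound.

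\emph{Optimality.} Let $z_p=\mathcal N^{-1}(1-p)\ge0$. Fix $z>z_p$, an integer $J$, and $\delta>0$. We apply Lemma \ref{lem:block} successively for $j=1,\dots,J$, with independent Brownian motions $B^j$, to obtain $v_j$, $N^j$, $X^j$ and $\Pi^j$. Writing $\Sigma_i(s)=J^{-1/2}\sum_{l\le i}v_l(N^l_s)$, we use $\theta^1=0$ and
\[
\theta^j_s=\one\Big\{\max_{1\le i<j}\Sigma_i(s)>z\Big\},\qquad j\ge2 .
\]
This is a fixed bounded Borel function of a stationary Ornstein--Uhlenbeck process. It is therefore continuous in probability, and it is independent of $B^j$.

The process $X_t=(X^1_t,\dots,X^J_t)$ is stationary and square-integrable. It satisfies
\[
dX_t=-X_t\,dt+\sqrt2\,G_t\,dB_t,
\]
where $B=(B^1,\dots,B^J)$ and $G_t$ is the adapted orthogonal projection with diagonal blocks $I-\theta^j_t\Pi^j_t$. By It\^o's formula and stationarity, $G_0$ is a Stein matrix for $X_0$, and $0\preceq G_0\preceq I$.

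The vector $N_0=(N^1_0,\dots,N^J_0)$ is standard Gaussian. The function $V(x)=J^{-1/2}\sum_jv_j(x^j)$ is convex and strictly increasing in each coordinate. So we can choose $t_\delta$ such that $K=\{V<t_\delta\}$ satisfies $\Pb[N_0\notin K]=p$.

On the event $\{\max_{i\le J}\Sigma_i(0)>z\}$, the sum $J^{-1/2}\sum_j(1-\theta^j_0)v_j(N^j_0)$ equals the first $\Sigma_i(0)$ which exceeds $z$. By Lemma \ref{lem:block}, $V(X_0)$ is at least this sum minus a nonnegative error of mean at most $\sqrt J\delta$.

Let $\delta\to0$. The variables $v_j(N^j_0)$ are independent, so $(\Sigma_i(0))_{i\le J}$ converges in law to $(W_{i/J})_{i\le J}$, and $t_\delta\to z_p<z$. Therefore
\[
\liminf_{\delta\to0}\Pb[X_0\notin K]\ge\Pb\Big[\max_{i\le J}W_{i/J}>z\Big].
\]
As $J\to\infty$, the right side tends to $2\Pb[W_1>z]$ by the reflection principle. Finally let $z\downarrow z_p$.
\end{proof}

\section{Appendix}

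\subsection{Proofs of the lemmas on Student vectors}

\begin{proof}[Proof of Lemma \ref{lem:cx}]
By mollification we may assume that $u$ is smooth, with bounded derivatives of every positive order. Let $B^0$ and $B$ be independent Brownian motions in $\R$ and $\R^d$. Put
\[
\mathcal E_t=e^{\sqrt{2\alpha}B^0_t-(1+\alpha)t},\qquad
\xi^x_t=\mathcal E_t\Big(x+\sqrt2\int_0^t\mathcal E_s^{-1}dB_s\Big).
\]
This diffusion has generator $\mathcal Lu=\mathrm{tr}(g_*\nabla^2u)-x\cdot\nabla u$. Since $\xi^x_t$ is affine in $x$, the function $u_t(x)=\E u(\xi^x_t)$ is convex. Its first and second derivatives are bounded, locally uniformly in $t$, and $\partial_tu_t=\mathcal Lu_t$. As $X$ is square-integrable, \eqref{matrix} gives
\[
\frac d{dt}\E u_t(X)=\E\,\mathrm{tr}\big((g_*(X)-G)\nabla^2u_t(X)\big).
\]
This is nonnegative in the first case and nonpositive in the second.

It remains to show that $\E u_t(X)\to\E u(Z)$. Condition on $B^0$, and reverse $B^0$ on $[0,t]$. This shows that $\xi^x_t$ has the law of $\mathcal E_tx+R_tN$, where $R_t^2=2\int_0^t\mathcal E_s^2ds$ and $N$ is independent of $B^0$. Dufresne's identity \cite{Du} states that $\int_0^\infty e^{2B^0_s-\nu s}ds$ has the law of $1/\chi^2_\nu$. By Brownian scaling, $R_\infty$ has the law of $R$, which is integrable because $\nu>1$. Since $R_t\uparrow R_\infty$, $\E\mathcal E_t=e^{-t}$, and $u$ is Lipschitz, the convergence follows.
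\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
The function $q$ is a supremum of linear forms $x\mapsto\theta\cdot x$. For each of them, $1=\E q(N)\ge\E(\theta\cdot N)_+=|\theta|/\sqrt{2\pi}$. This gives the Lipschitz bound.

Let $H(x,s)=\E q(x+sN)$. It is convex and positively homogeneous in $(x,s)$, even in $s$, and smooth for $s>0$. For $s>0$, convexity and evenness give $\partial_sH\ge0$, and subadditivity of $q$ gives $\partial_sH\le1$. Hence $q\le H\le q+s$. The heat equation and Euler's relations give
\[
\Delta_xH=s^{-1}\partial_sH,\qquad x\cdot\nabla_xH=H-s\,\partial_sH,\qquad
x^T(\nabla_x^2H)x=s^2\partial_s^2H .
\]
The last one holds because the full Hessian of $H$ annihilates the vector $(x,s)$.

Fix a smooth probability density $\zeta$ with compact support in $(1,2)$, and put $w(x)=\int\zeta(s)H(x,s)ds$. The relations above give the first two claims, together with $|\nabla w|\le\sqrt{2\pi}$ and $\Delta w\le1$. An integration by parts gives
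\[
x^T(\nabla^2w)x=-\int(s^2\zeta)'\,\partial_sH\,ds\le\int|(s^2\zeta)'|\,ds ,
\]
which is a universal constant.
\end{proof}

\subsection{Proof of the lemma on Gaussian vectors}

\begin{proof}[Proof of Lemma \ref{lem:block}]
For $M>1$ take
\[
v(x)=n^{-1/2}\sum_{i=1}^n\big(e^{Mx_i-M^2}-e^{-M^2/2}\big).
\]
We choose first $M$ and then $n$ large. As $n\to\infty$, $v(N_0)$ converges in law to a centered normal variable of variance $1-e^{-M^2}$. This gives the first claim.

Let $\mathcal F_s$ be generated by the whole process $\theta$ and by the increments of $B$ before time $s$. For $s\le0$, the martingale $A_s=\E[\nabla v(N_0)\,|\,\mathcal F_s]$ has coordinates
\[
A^i_s=n^{-1/2}M\exp\big(Me^sN^i_s-\tfrac12M^2(1+e^{2s})\big),\qquad
dA^i_s=\sqrt2\,Me^sA^i_s\,dB^i_s .
\]
In particular,
\[
v(N_0)=M^{-1}\sum_i(A^i_0-A^i_{-\infty})=\sqrt2\int_{-\infty}^0e^sA_s\cdot dB_s .
\]
Put $U_s=\sqrt2\int_{-\infty}^se^r\theta_r\Pi_r\,dB_r$, so that $X_0=N_0-U_0$. Convexity gives $v(X_0)\ge v(N_0)-A_0\cdot U_0$. By It\^o's product rule,
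\[
(1-\theta_0)v(N_0)-v(X_0)\le A_0\cdot U_0-\theta_0v(N_0)=T_1+T_2+T_3,
\]
where
\begin{align*}
T_1&=\sqrt2\int_{-\infty}^0e^s(\theta_s\Pi_sA_s-\theta_0A_s)\cdot dB_s,\\
T_2&=\sqrt2\,M\sum_i\int_{-\infty}^0e^sU^i_sA^i_s\,dB^i_s,\\
T_3&=2M\int_{-\infty}^0e^{2s}\theta_s\sum_iA^i_s\,(\Pi_s)_{ii}\,ds .
\end{align*}

\emph{The terms $T_2$ and $T_3$.} Bounding a maximum by a sum gives $\E\max_i(A^i_s)^4\le C_M/n$. Since $\Pi_s$ has rank one, $\sum_id\langle U^i\rangle_s\le2e^{2s}ds$. It\^o's formula then gives $\E|U_s|^2\le e^{2s}$ and $\E|U_s|^4\le3$. By the Cauchy--Schwarz inequality, $\E T_2^2\le C_Mn^{-1/2}$. The diagonal entries of $\Pi_s$ are nonnegative and sum to $1$, so $\E|T_3|\le C_Mn^{-1/4}$.

\emph{The term $T_1$.} For a standard normal $\eta$, the squared cosine of the angle between $e^{M\eta}$ and $e^{Me^s\eta}$ in $L^2$ is $\exp(-M^2(1-e^s)^2)$. Therefore
\[
\E|A_s-\Pi_sA_s|^2\le\min_{c\in\R}\E|A_s-c\nabla v(N_s)|^2\le\min(1,M^2s^2)\,\E|A_s|^2 .
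\]
A direct computation shows that $2e^{2s}\E|A_s|^2=\sigma_M'(s)$, where
\[
\sigma_M(s)=\exp(-M^2(1-e^{2s}))\le1 .
\]
By orthogonality,
\[
|\theta_s\Pi_sA_s-\theta_0A_s|^2\le\one_{\theta_s\ne\theta_0}|A_s|^2+|A_s-\Pi_sA_s|^2 .
\]
As $\theta$ is independent of $A$,
\[
\E T_1^2\le\int_{-\infty}^0\big(\Pb[\theta_s\ne\theta_0]+\min(1,M^2s^2)\big)\,d\sigma_M(s).
\]
Let $M\to\infty$. On $[-M^{-3/2},0]$ the integrand tends to $0$ uniformly. The rest of the integral is at most $2\sigma_M(-M^{-3/2})$, which also tends to $0$. So $\E T_1^2\to0$ uniformly in $n$. Taking $M$ and then $n$ large makes $\E|T_1+T_2+T_3|\le\delta$.
\end{proof}

\end{document}
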